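\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ccone}{\overline{\operatorname{cone}}\,}

\begin{document}

\title{\bf With Integer Variables and Irrational Data, the Dichotomy for Approximate Proper Efficiency Can Fail on Any Bounded Open Set of Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

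\begin{quote}
\noindent{\bf Abstract.} Huong proved that, for every tolerance vector $e$, either none or all of the $e$-efficient solutions of a linear vector optimization problem are $e$-properly efficient. We determine how much of this dichotomy remains when some variables are integers, the ordering cone being $\R^m_+$. For $m\ge2$, every bounded relatively open subset of $\R^m_+$ is exactly the set of tolerances at which the dichotomy fails for some linear problem with real coefficients, $m$ criteria, $4m+10$ integer variables, and one continuous variable. Boundedness cannot be omitted. Conversely, the failure set of any mixed-integer linear problem agrees with an open set outside countably many hyperplanes. If there is no continuous variable, it is covered by countably many hyperplanes. For rational or real constraints and rational or real objectives, we also find all numbers of criteria and variables for which the dichotomy always holds.

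\noindent{\bf Mathematics Subject Classification (2010).} 90C29, 90C11, 11J70.

\noindent{\bf Key Words.} Mixed-integer linear vector optimization; $e$-efficiency; $e$-proper efficiency; irrational data; best approximation.
\end{quote}

\section{Introduction}

An efficient solution of a vector optimization problem is \textit{properly efficient} in the sense of Geoffrion~\cite{Ge} if its trade-offs between the criteria are bounded. Benson~\cite{Be} expressed this requirement through a closed conic hull, which makes sense for any ordering cone. By a theorem of Isermann~\cite{Is}, in a linear problem the requirement is met by every efficient solution.

\medskip
Approximate versions of these notions, which depend on a \textit{tolerance} $e$ in the ordering cone, were studied by Li and Wang~\cite{LW}, Liu~\cite{Liu}, and Rong and Ma~\cite{RM}. Tuyen~\cite{Tu} noticed that a linear problem may have $e$-efficient solutions but no $e$-properly efficient one. Huong~\cite[Theorem~5.4]{Hu} then showed that there is no intermediate case: for a linear problem with a pointed polyhedral ordering cone, if one $e$-efficient solution is $e$-properly efficient, then all of them are. We call this statement the \textit{dichotomy}. We know of no study of it for problems with integer variables.

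\medskip
The behavior of unbounded integer programs depends on the arithmetic of their data. Meyer~\cite{Me} showed that a finite optimal value is attained when the data are rational, while it need not be attained otherwise. Recently, Dey, Meunier and Mor\'an Ram\'irez~\cite{DMM} examined the role of rationality in Lagrangian duality. It is therefore natural to expect the dichotomy to hold for rational data and to have some exceptions for irrational data. The question is what the \textit{failure set}, formed by the exceptional tolerances of a given problem, can look like.

\medskip
Our first aim is to find the restrictions that this set obeys. For the ordering cone $\R^m_+$, Theorem~\ref{classification} lists all the sizes of problems for which it is necessarily empty. For instance, with rational constraints and real objectives the dichotomy holds for two criteria, but not for three. Theorem~\ref{upper} shows that the failure set always agrees with an open set outside countably many hyperplanes, and that a pure integer problem satisfies the dichotomy at almost every tolerance. Both theorems use the fact that the closure of the outcome set is a locally finite union of polyhedra, whatever the data.

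\medskip
Our second and main aim is to show that no further regularity can be expected. By Theorem~\ref{main}, for $m\ge 2$ \textit{every} bounded relatively open subset of $\R^m_+$ is the failure set of a problem with one continuous variable. The numbers of integer variables and constraints do not depend on the set, which is encoded in $m+2$ irrational coefficients. Thus, within the unit square, a bicriteria problem with $19$ variables can satisfy the dichotomy on exactly a prescribed closed set, such as a disc, a single point, or a Cantor set. Fractal sets appear already for coefficients in $\mathbb Q(\sqrt2)$. We do not claim that our number of integer variables is minimal.

\medskip
Three ideas are borrowed. Dirichlet's theorem is applied along recession directions as in the theory of lattice-free convex sets~\cite{BCCZ}. Unions are modeled by the disjunctive formulation of Balas and of Jeroslow and Lowe (see~\cite{JL}). The use of best approximations and fractional parts for storing information comes from logic; see Hieronymi and Tychonievich~\cite{HT} and Hieronymi, Nguyen and Pak~\cite{HNP}. Those works use formulas with several alternations of quantifiers. Here only a linear system and a linear objective can be chosen, and the best approximations have to be selected by the dominance relation itself.

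\medskip
Section~\ref{S2} contains definitions and a structural lemma. A criterion for $e$-proper efficiency is derived in Section~\ref{S3} and illustrated in Section~\ref{S4}. The restrictions on the failure set are proved in Section~\ref{S5}, and the construction is given in Section~\ref{S6}.

\section{Preliminaries}\label{S2}

We use the maximum norm and put $\one=(1,\dots,1)$. The fractional part of $t\in\R$ is $\fr(t)$. The closure, the interior, and the generated cone of a set $D$ are $\overline D$, $\inte D$, and $\cone D=\{ty:t\ge0,\ y\in D\}$. The \textit{asymptotic cone} $D^\infty$ consists of all limits $\lim t_ky^k$ with $y^k\in D$, $t_k\ge0$, $t_k\to0$. The sets $D$ and $\overline D$ have the same asymptotic cone.

A \textit{cell} is the solution set of finitely many linear equations and strict linear inequalities. The nonempty cells are the relative interiors of nonempty polyhedra. Affine images, sums, and finite intersections of cells are cells, and a polyhedron is a finite union of cells (see~\cite[Theorems~6.6, 18.2, 19.1, 19.3]{Ro}). A family of sets is \textit{locally finite} if every bounded set meets only finitely many of its members. A subset of an affine space $A$ is \textit{thin in $A$} if it is covered by countably many proper affine subspaces of $A$. For $A=\R^m$ we simply say \textit{thin}. A nonempty open subset of $A$ is not thin in $A$.

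We recall that a closed subgroup $H$ of a finite-dimensional real vector space $V$ contains a largest linear subspace $L$, and that $H/L$ is a discrete subgroup of $V/L$; see~\cite[Chapter~VII, \S1]{Bo}.

Let $K\subset\R^m$ be a pointed closed convex cone and $K_0=K\setminus\{0\}$. We say that $y$ \textit{dominates} $z$ if $z\in y+K_0$. Let $\Lambda=\Z^p\times\R^q$, let $P\subset\R^{p+q}$ be a polyhedron meeting $\Lambda$, and let $f:\R^{p+q}\to\R^m$ be linear. We study the problem
$$
{\rm (MIP)}\qquad\text{Minimize } f(x)\ \text{ subject to }\ x\in X:=P\cap\Lambda,
$$
whose \textit{outcome set} is $Y:=f(X)$. The constraints (resp., the objective) are \textit{rational} if $P$ (resp., $f$) is given by rational coefficients. Unless stated otherwise, the coefficients are arbitrary real numbers.

\begin{Definition}[See~\cite{Hu}]
Let $e\in K$. A point $x\in X$ is \textit{$e$-efficient} if $f(x)-e\notin Y+K_0$. It is \textit{$e$-properly efficient} if
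$$\ccone[Y+K-(f(x)-e)]\cap(-K)=\{0\}.$$
The corresponding solution sets are $E_e$ and $E^{Be}_e$.
\end{Definition}

One has $E^{Be}_e\subset E_e$. By~\cite[Lemma~2.5]{Hu},
\begin{equation}\label{huong}
x\in E^{Be}_e\iff\ccone[Y-(f(x)-e)]\cap(-K)=\{0\}.
\end{equation}
For $K=\R^m_+$, this is also equivalent to the definition by bounded trade-offs in~\cite{LW,Liu}; see~\cite[Theorem~3.3]{Hu}.

\begin{Definition}
The \textit{failure set} of (MIP) is $\F=\{e\in K:\ \emptyset\ne E^{Be}_e\ne E_e\}$.
\end{Definition}

For $p=0$ and polyhedral $K$, Theorems~5.1 and~5.4 of~\cite{Hu} give $\F=\emptyset$. Their proofs rely on the polyhedrality of $Y$. The next lemma will take its place.

\begin{Lemma}\label{structure}
Let $U\subset\R^{p+q}$ be a cell meeting $\Lambda$, let $g:\R^{p+q}\to\R^m$ be affine, and let $S=g(U\cap\Lambda)$. Then:
\begin{itemize}
\item[{\rm(a)}] there is a locally finite union of cells $\widehat S$ with $S\subset\widehat S\subset\overline S$;
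\item[{\rm(b)}] either $S=\widehat S$, or $S$ is thin in its affine hull;
\item[{\rm(c)}] the distance to $S$ is bounded on the convex hull of $S$.
\end{itemize}
\end{Lemma}

\begin{proof}
After translations, we may assume that $0\in U$ and $g$ is linear. Let $V$ be the linear span of $U\cap\Lambda$, put $G=\Lambda\cap V$, and replace $U$ by $U\cap V$. Then $S=g(U\cap G)$, the closed group $G$ contains a basis of $V$, and
$$U=\{x\in V:\langle a_i,x\rangle<b_i\ \text{ for all } i\}$$
is open in $V$. Put
$$C'=\{c\in V:\langle a_i,c\rangle\le0\ \text{ for all } i\},\qquad C=\{c\in C':g(c)=0\}.$$
Note that $U+C'=U$. Every convex cone $D\subset V$ satisfies
\begin{equation}\label{dirichlet}
D\subset\overline{G-D}.
\end{equation}
Indeed, given $c\in D$ and $\eta>0$, Dirichlet's theorem on simultaneous approximation, applied in a basis contained in $G$, provides an integer $N\ge1$ and $\lambda\in G$ with $\|Nc-\lambda\|<\eta$. So $c$ is within $\eta$ of $\lambda-(N-1)c$.

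(a) The set $H=\overline{G-C}$ is closed under addition and, by~\eqref{dirichlet}, contains $C$. Hence it equals the closed group $\overline{G+C-C}$. Its largest linear subspace $L$ contains $C$. Put $\widehat S=g(U\cap H)$. This set contains $S$, and it is the union of the cells $g(U\cap(h+L))$ over the cosets $h+L$ in $H$.

If $Q\subset\R^m$ is a closed cube, then the polyhedron $\{x\in\overline U:g(x)\in Q\}$ is empty or is the sum of a polytope and $C$. Its image in $V/L$ is bounded, so it meets only finitely many of these cosets. This proves local finiteness.

Let $h\in U\cap H$. There are $\lambda^k\in G$, $c^k\in C$ and $w^k\to0$ in $V$ with
\begin{equation}\label{approx}
\lambda^k=h+w^k+c^k.
\end{equation}
For large $k$ we have $\lambda^k\in U$, and $g(\lambda^k)\to g(h)$. Thus $\widehat S\subset\overline S$.

(b) The group $G$ is a countable union of translates of the subspace $G_0=V\cap(\{0\}\times\R^q)$, and the affine hull of $S$ is $g(V)$. If $g(G_0)\ne g(V)$, then $S$ is thin in $g(V)$. Otherwise, for the sequence in~\eqref{approx} we can choose $u^k\in G_0$ with $u^k\to0$ and $g(u^k)=g(w^k)$. For large $k$, the point $\lambda^k-u^k$ belongs to $U\cap G$ and has image $g(h)$. Hence $S=\widehat S$.

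(c) Let $U_0\subset U$ be a bounded open neighborhood of $0$ in $V$. The open sets $c'+U_0+G$, $c'\in C'$, cover $\overline{G+C'}$. Since $V/G$ is compact, finitely many of them suffice. By~\eqref{dirichlet}, $-C'\subset\overline{G+C'}$. So for each $c\in C'$ there are $u\in U_0$ and one of these finitely many $c'$ such that $u+c+c'\in G$. This point lies in $U$, and its distance to $c$ has a bound independent of $c$. Since $\overline U$ is the sum of a polytope and $C'$, the distance to $U\cap G$ is bounded on $U$. It remains to note that $g(U)$ is convex and contains $S$.
\end{proof}

\section{A Criterion for $e$-Proper Efficiency}\label{S3}

The following condition involves neither the solution nor the tolerance:
\begin{equation}\label{rec}
Y^\infty\cap(-K)=\{0\}.
\end{equation}

\begin{Theorem}[A criterion for $e$-proper efficiency]\label{criterion}
The set $\overline Y$ is a locally finite union of polyhedra. For $e\in K$, a point $x\in X$ is $e$-properly efficient if and only if~\eqref{rec} holds and $f(x)-e\notin\overline Y+K_0$.
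\end{Theorem}

\begin{proof}
The first assertion follows by splitting $P$ into cells and applying Lemma~\ref{structure}(a). By~\eqref{huong}, the second one will follow from the formula
$$\ccone(Y-z)=Y^\infty\cup\cone(\overline Y-z)\qquad(z\in\R^m).$$
The inclusion ``$\supset$'' is clear. Let $v=\lim t_k(y^k-z)$, where $y^k\in Y$ and $t_k\ge0$. We may assume that $t_k\to t\in[0,\infty]$. If $t=0$, then $v\in Y^\infty$. If $0<t<\infty$, then $z+v/t\in\overline Y$. If $t=\infty$, then $y^k\to z$, so infinitely many $y^k$ lie in one polyhedron $\Pi\subset\overline Y$, and $z\in\Pi$. The cone generated by $\Pi-z$ is closed~\cite[Corollary~19.7.1]{Ro}, so it contains $v$.
\end{proof}

Thus the failure set is governed by
$$B:=(\overline Y+K_0)\setminus(Y+K_0),$$
the set of points dominated by a limit of outcomes but by no outcome. Since $\overline Y+\inte K=Y+\inte K$, we have
\begin{equation}\label{interior}
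B\cap(\overline Y+\inte K)=\emptyset.
\end{equation}

\begin{Corollary}\label{formula}
If~\eqref{rec} fails or $Y$ is closed, then $\F=\emptyset$. If~\eqref{rec} holds and $e\in K$, then $E^{Be}_e\ne E_e$ if and only if $e\in Y-B$. Under~\eqref{rec} one also has
\begin{equation}\label{Fint}
\F\cap\inte K=(Y-B)\cap\inte K.
\end{equation}
\end{Corollary}

\begin{proof}
In view of Theorem~\ref{criterion}, we need only show that~\eqref{rec} implies $E^{Be}_e\ne\emptyset$ for $e\in\inte K$. Fix $y^0\in Y$. By~\eqref{rec}, the set $\overline Y\cap(y^0-K)$ is compact. Minimizing over it a linear function that is positive on $K_0$, we get $\bar y\in\overline Y\setminus(\overline Y+K_0)$. The neighborhood $\bar y+e-K$ of $\bar y$ contains an outcome $f(x)$. Then $f(x)-e\in\bar y-K$, so $f(x)-e\notin\overline Y+K_0$, and $x\in E^{Be}_e$.
\end{proof}

We next collect some information on the closedness of $Y$. The rational case is classical, and the decomposition of $X$ used below goes back to Meyer~\cite{Me}.

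\begin{Proposition}\label{closed}
{\rm(a)} The set $Y$ is closed if $p\le1$, or if $q=0$ and the objective is rational, or if both the constraints and the objective are rational.

{\rm(b)} If the constraints are rational, then each point of $\overline Y\setminus Y$ lies on a line contained in $\overline Y$.
\end{Proposition}

\begin{proof}
For $p=0$, the set $Y$ is a polyhedron. Let $p=1$ and $y\in\overline Y$. The polyhedron $\Pi=\{(x_1,f(x)):x\in P\}$ contains points $(t_k,y^k)$ with $t_k\in\Z$ and $y^k\to y$. If $\{t_k\}$ has a constant subsequence, then $y\in Y$. Otherwise $(1,0)$ or $(-1,0)$ is a recession direction of $\Pi$. As $f(P)$ is closed, $(t,y)\in\Pi$ for some real $t$, and hence for some integer $t$. So $y\in Y$ again. If $q=0$ and $f$ is rational, then $Y$ is a subset of a lattice, so it is closed.

Now let the constraints be rational. Write $P=\Pi_0+\sum_i\R_+r_i$, with a polytope $\Pi_0$ and finitely many integer vectors $r_i$. The set $X_0=(\Pi_0+\sum_i[0,1]r_i)\cap\Lambda$ is compact, and $X=X_0+\sum_i\Z_+r_i$. Put $v_i=f(r_i)$ and let
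$$y=\lim_{k\to\infty}\Big(f(x^k)+\sum_in_i^kv_i\Big),\qquad x^k\in X_0,\quad n^k_i\in\Z_+.$$
We may assume that $x^k\to x^0$ and that, for some index set $I$, one has $n_i^k\to\infty$ for $i\in I$ and $n^k_i=n_i$ for $i\notin I$. Put
$$y^0=f(x^0)+\sum_{i\notin I}n_iv_i,\quad w^k=\sum_{i\in I}n^k_iv_i,\quad \Gamma_+=\sum_{i\in I}\Z_+v_i,\quad\Gamma=\sum_{i\in I}\Z v_i.$$
Then $y^0+\Gamma_+\subset Y$ and $w^k\to y-y^0$. If $\Gamma$ is discrete, as it is for rational $f$, then $\{w^k\}$ is eventually constant and $y\in Y$. Otherwise $\overline\Gamma$ contains a line through the origin. For $\gamma\in\Gamma$ and fixed $k$, we have $\gamma+w^l-w^k\in\Gamma_+$ for all large $l$. Letting $l\to\infty$ and then $k\to\infty$ gives $\gamma\in\overline{\Gamma_+}$. Hence $y+\overline\Gamma=y^0+\overline\Gamma\subset\overline Y$.
\end{proof}

\section{Illustrative Examples}\label{S4}

In this section $K=\R^m_+$. We use the dense subgroup $\Z[\sqrt2]$ of $\R$, which does not contain $\frac12$. The first example has a failure set that is both dense in $K$ and thin.

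\begin{Example}\label{ex1}
Let $m\ge2$, $X=\{(a,b)\in\Z^2:\sqrt2a-b\ge\frac12\}$, and $f(a,b)=(\sqrt2a-b)\one$. Then $\overline Y=\{s\one:s\ge\frac12\}$, condition~\eqref{rec} holds, and
$$B=\{z:\ \min_iz_i=\tfrac12\}\setminus\{\tfrac12\one\}.$$
For $e\in K_0$, the solutions with $\sqrt2a-b<\frac12+\|e\|$ are $e$-properly efficient. By Corollary~\ref{formula},
$$\F=\{e\in K\setminus\R\one:\ \|e\|+\tfrac12\in\Z[\sqrt2]\}.$$
If we add a continuous variable $s$ and the constraint $s=\sqrt2a-b$, the same outcomes are produced by the rational objective $s\one$.
\end{Example}

In the second example the constraints are rational.

\begin{Example}\label{ex2}
Let $m\ge3$ and $v=(1,-1,0,\dots,0)$. Take
$$f(a,b,t)=(\sqrt2a-b)v+t\one,\qquad a,b\in\Z,\quad 0\le t\le1,$$
where $t$ may be either an integer or a continuous variable. Here $Y^\infty=\R v$, so~\eqref{rec} holds. Let $e=(\frac12,\frac32,\frac12,\dots,\frac12)$. Since $y_1+y_2\ge0$ on $\overline Y$, the origin belongs to $E^{Be}_e$. For $x=(0,0,1)$ we get $z:=f(x)-e=(\frac12,-\frac12,\frac12,\dots,\frac12)$. The first two coordinates show that $sv+t\one\le z$ and $t\ge 0$ force $t=0$ and $s=\frac12$. So no outcome dominates $z$, whereas $\frac12v\in\overline Y$ does. Thus $e\in\F$.
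\end{Example}

\section{Restrictions on the Failure Set}\label{S5}

The two examples account for all the sizes of problems in which the dichotomy can fail.

\begin{Theorem}\label{classification}
Let $K=\R^m_+$ and fix $m,p,q$. One has $\F=\emptyset$ for all problems {\rm(MIP)} of the indicated type if and only if the condition in the last column holds.
\begin{center}\rm
\begin{tabular}{lll}
Constraints & Objective & Condition\\ \hline
rational & rational & always\\
rational & real & $m\le2$, or $p\le1$, or $(p,q)=(2,0)$\\
real & rational & $m=1$, or $p\le1$, or $q=0$\\
real & real & $m=1$ or $p\le1$
\end{tabular}
\end{center}
In all other cases the dichotomy can fail at a nonzero tolerance.
\end{Theorem}

\begin{proof}
Examples~\ref{ex1} and~\ref{ex2}, with any additional variables fixed at $0$, cover all the cases in which the condition is violated. If $m=1$, then $B=\emptyset$ by~\eqref{interior}. By Corollary~\ref{formula} and Proposition~\ref{closed}(a), it remains to treat rational constraints with $m=2$ or $(p,q)=(2,0)$. We may assume that~\eqref{rec} holds and $Y$ is not closed.

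Let $m=2$ and $z\in B$. Then $z=y+w$ with $y\in\overline Y\setminus Y$ and $w\in K_0$. By Proposition~\ref{closed}(b), $y+\R v\subset\overline Y$ for some $v\ne0$. As $\pm v\in Y^\infty$, condition~\eqref{rec} gives $v_1v_2<0$. Therefore $w-tv\in\inte K$ for a suitable small $t$. So $z\in y+tv+\inte K$, contrary to~\eqref{interior}. Hence $B=\emptyset$.

Let $(p,q)=(2,0)$. Since $Y$ is not closed, $f$ has rank one. By Proposition~\ref{closed}(b), $\overline Y$ is the line $f(\R^2)$. The condition $f(x)-e\notin\overline Y+K_0$ is then independent of $x$. By Theorem~\ref{criterion}, $E^{Be}_e$ is either empty or all of $X$.
\end{proof}

The next theorem applies to problems of any size.

\begin{Theorem}\label{upper}
Let $K$ be a pointed polyhedral cone with nonempty interior. For every problem {\rm(MIP)} there is an open set $O\subset\R^m$ such that $\F\setminus O$ and $O\setminus\F$ are thin. If $q=0$, then $\F$ is thin.
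\end{Theorem}

\begin{proof}
We may assume~\eqref{rec}. The boundary of $K$ is thin, so by~\eqref{Fint} it is enough to prove both assertions for $Y-B$ in place of $\F$.

Write $\overline Y$ as a countable union of polyhedra $\Pi_l$. Since $\inte(\Pi_l+K)\subset\Pi_l+\inte K$, it follows from~\eqref{interior} that $B$ is covered by the boundaries of the polyhedra $\Pi_l+K$. So $B$ is thin. If $q=0$, then $Y$ is countable and $Y-B$ is thin. For arbitrary $q$ we proceed in three steps.

\textit{Step 1. For each affine subspace $A\subset\R^m$, the set $B\cap A$ agrees with an open subset of $A$ outside a set that is thin in $A$.}

The set $K_0$ is a finite union of cells. Hence $(\overline Y+K_0)\cap A$ is a countable union of cells, each of which is open in $A$ or thin in $A$. The set $(Y+K_0)\cap A$ is a finite union of sets $S$ as in Lemma~\ref{structure}: use the map $(x,w)\mapsto f(x)+w$ on the cells
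$$\{(x,w)\in U\times U':f(x)+w\in A\},$$
where $U$ and $U'$ run through the cells of $P$ and $K_0$, and $w$ is continuous. Each such $S$ is thin in $A$ or is a locally finite union of cells. In the latter case $\overline S\setminus S$ is covered by the relative boundaries of these cells, so it is thin in $A$. Thus, outside a set thin in $A$, the set $(\overline Y+K_0)\cap A$ agrees with an open subset of $A$, and $(Y+K_0)\cap A$ agrees with a closed one. The claim follows.

\textit{Step 2. The set $B$ is covered by countably many sets $O_i$, where $O_i$ is open in an affine subspace $A_i$ and $O_i\setminus B$ is thin in $A_i$.}

We prove this for each $B\cap A$ by induction on $\dim A$, the case of a point being trivial. Take the open subset of $A$ given by Step~1. The part of $B\cap A$ outside it lies in countably many affine subspaces of smaller dimension, to which the induction hypothesis applies.

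\textit{Step 3.} Fixing the integer variables, write $Y$ as a countable union of nonempty cells $Y_l$. Let $V_l$ and $W_i$ be the linear subspaces parallel to the affine hull of $Y_l$ and to $A_i$. If $V_l+W_i\ne\R^m$, then $Y_l-O_i$ is thin. If $V_l+W_i=\R^m$, then $Y_l-O_i$ is open. Let $O$ be the union of these open sets. Then $(Y-B)\setminus O$ is thin.

For each $i$, fix countably many proper affine subspaces $A_{ir}$ of $A_i$ covering $O_i\setminus B$. Let $e\in O\setminus(Y-B)$, say $e\in Y_l-O_i$ with $V_l+W_i=\R^m$. The set $\Phi=O_i\cap(Y_l-e)$ is nonempty, open in a translate of $V_l\cap W_i$, and disjoint from $B$. Since $\Phi$ is not thin in that translate, it lies in a single $A_{ir}$. The linear subspace $W$ parallel to $A_{ir}$ satisfies $V_l\cap W_i\subset W\subsetneq W_i$. Therefore $V_l\cap W=V_l\cap W_i$ and
$$\dim(V_l+W)<\dim(V_l+W_i)=m.$$
So $e$ belongs to $Y_l-A_{ir}$, and this set lies in a hyperplane. There are countably many triples $(l,i,r)$, so $O\setminus(Y-B)$ is thin.
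\end{proof}

Example~\ref{ex1} shows that the exceptional hyperplanes cannot be removed from this theorem.

\section{Problems with a Prescribed Failure Set}\label{S6}

From now on, $m\ge2$ and $K=\R^m_+$. We write points of $\R^m$ as pairs in $\R^{m-1}\times\R$, denote the unit vectors of $\R^{m-1}$ by $\mathbf e_1,\dots,\mathbf e_{m-1}$, and put $d=(\mathbf e_1,-1)$.

The outcome set will be a row of mutually incomparable blocks. Each block is either inactive or contributes essentially one box to the failure set. A \textit{block} is a set
\begin{equation}\label{block}
Z=(\{0\}\times\Sigma)\ \cup\ \{(t\mathbf e_i,-1):t\in\Delta,\ 1\le i<m\}\ \cup\ (\{c\}\times J),
\end{equation}
where
\begin{itemize}
\item $\Sigma\subset(-1,1)\setminus\{0\}$ contains arbitrarily small positive numbers and at most finitely many negative ones;
\item $\Delta\subset(0,1)$ is finite and nonempty, with least element $\delta$;
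\item $c\in(0,1)^{m-1}$, and $J\subset[0,1]$ is a nonempty closed interval.
\end{itemize}
The block is \textit{active} if $\Sigma$ has no negative element.

\begin{Proposition}\label{blocks}
Suppose that the outcome set of {\rm(MIP)} is $Y=\bigcup_{j\ge1}(3jd+Z_j)$, where $Z_j$ is a block with data $\Sigma_j,\Delta_j,\delta_j,c_j,J_j$. Put $Q_j=[0,\delta_j)^{m-1}\setminus\{0\}$. Then $E^{Be}_e\ne\emptyset$ for all $e\in K$, and
\begin{equation}\label{Fblocks}
\F=K\cap\bigcup_{Z_j\ {\rm active}}(c_j-Q_j)\times J_j.
\end{equation}
\end{Proposition}

\begin{proof}
The $j$-th part of $Y$ lies in the cube $3jd+[-1,1]^m$. If $y$ and $z$ belong to different cubes of this family, then the first or the last coordinate of $y-z$ is negative, so $y-z\notin K$. Moreover, $\overline Y=\bigcup_j(3jd+\overline{Z_j})$ and $Y^\infty=\R_+d$. In particular,~\eqref{rec} holds.

No point of $\overline{Z_1}$ dominates $(\delta_1\mathbf e_1,-1)$. Hence the outcome $y=3d+(\delta_1\mathbf e_1,-1)$ is not in $\overline Y+K_0$, and neither is $y-e$ for $e\in K$. By Theorem~\ref{criterion}, $E^{Be}_e\neq\emptyset$. So Corollary~\ref{formula} gives $\F=K\cap(Y-B)$.

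Since $0\in\overline{Z_j}$ and $\overline{Z_j}\setminus Z_j\subset K$, we have
$$B_j:=(\overline{Z_j}+K_0)\setminus(Z_j+K_0)=K_0\setminus(Z_j+K_0).$$
If $Z_j$ is inactive, it contains a point $(0,\sigma)$ with $\sigma<0$, so $B_j=\emptyset$. Let $Z_j$ be active and $(u,t)\in K_0$. If $t>0$, then $(u,t)$ is dominated by a point of $\{0\}\times\Sigma_j$. A point $(u,0)$ is not dominated by any point of the first part of~\eqref{block}. It is dominated by a point of the second part exactly when $u\notin Q_j$. It can be dominated by a point of the third part only if $u\ge c_j$ and $u\ne c_j$. Thus
\begin{equation}\label{Bj}
\{u\in Q_j:u\le c_j\}\times\{0\}\subset B_j\subset Q_j\times\{0\}.
\end{equation}
In particular $B_j\subset[-1,1]^m$. Since different cubes are incomparable, it follows that $B=\bigcup_j(3jd+B_j)$ and $\F=\bigcup_jK\cap(Z_j-B_j)$.

Let $y\in Z_j$, $u\in Q_j$, and $y-(u,0)\in K$. Then $y$ is not in the first part of~\eqref{block}, because $u\ne0$. It is not in the second part, because its last coordinate is nonnegative. So $y\in\{c_j\}\times J_j$ and $u\le c_j$. Together with~\eqref{Bj}, this proves~\eqref{Fblocks}.
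\end{proof}

Two lemmas are needed to produce such outcome sets. The first one is the usual disjunctive formulation (see~\cite{JL}). The homogeneous systems are tested only at mixed-integer points, so the polyhedra may have different recession cones.

\begin{Lemma}\label{union}
For $l=1,\dots,N$, let $\Lambda_l=\Z^{p_l}\times\R^{q_l}$ and
$$S_l=\{M_lx+v_l:\ x\in\Lambda_l,\ A_lx\le b_l\}.$$
Assume that $x=0$ is the only solution of $A_lx\le0$ in $\Lambda_l$. Then $\bigcup_lS_l$ is the outcome set of a problem {\rm(MIP)} with $N+\sum_lp_l$ integer and $\sum_lq_l$ continuous variables.
\end{Lemma}

\begin{proof}
Take variables $x^l\in\Lambda_l$ and $\xi_l\in\Z$, the constraints
$$\xi_l\ge0,\qquad\sum_l\xi_l=1,\qquad A_lx^l\le\xi_lb_l,$$
and the objective $\sum_l(M_lx^l+\xi_lv_l)$. Exactly one $\xi_l$ equals $1$. For every other index, $\xi_l=0$ and hence $x^l=0$.
\end{proof}

Fractional parts fit this scheme. Let $\theta$ be irrational and let $j\ge1$ be an integer variable. Add an integer variable $h$ and the constraints
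\begin{equation}\label{floor}
0\le\theta j-h\le1.
\end{equation}
Then $h$ is the integer part of $j\theta$, and $\fr(j\theta)$ is the linear expression $\theta j-h$. The homogeneous version of~\eqref{floor} is $\theta j=h$, which forces $j=h=0$.

Call an integer $j\ge1$ a \textit{record} of $\alpha$ if $\fr(j\alpha)<\fr(n\alpha)$ for all integers $1\le n<j$. The records are the denominators of the best one-sided approximations of $\alpha$. The second lemma uses a continued fraction to make them sparse.

\begin{Lemma}\label{coding}
Let $C_1,C_2,\dots\subset(0,1)^{m+1}$ be closed cubes with sides of positive length parallel to the axes. There are irrational numbers $\alpha,\beta_1,\dots,\beta_{m+1}$ such that the records of $\alpha$ form an infinite sequence $j_1<j_2<\cdots$ and
$$\big(\fr(j_k\beta_1),\dots,\fr(j_k\beta_{m+1})\big)\in C_k\qquad(k\ge1).$$
\end{Lemma}

\begin{proof}
Let $\ell_k$ be the side length of $C_k$ and choose integers $a_k\ge1+3/\ell_k$. Define
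$$(j_0,h_0)=(0,-1),\quad(j_1,h_1)=(1,0),\quad(j_{k+1},h_{k+1})=a_k(j_k,h_k)-(j_{k-1},h_{k-1}).$$
By induction, for $k\ge1$ we have
\begin{equation}\label{growth}
j_{k+1}\ge3j_k/\ell_k>3j_k,\qquad h_{k+1}j_k-h_kj_{k+1}=1.
\end{equation}
Hence $h_k/j_k$ increases to $\alpha:=\sum_{r\ge1}(j_rj_{r+1})^{-1}$, and
$$\sigma_k:=j_k\alpha-h_k=j_k\sum_{r\ge k}\frac1{j_rj_{r+1}}\in\Big(\frac1{j_{k+1}},\frac2{j_{k+1}}\Big).$$
So the numbers $\sigma_k=\fr(j_k\alpha)$ are positive and decrease strictly to $0$. In particular, $\alpha$ is irrational.

Let $1\le n<j_{k+1}$. By the determinant identity in~\eqref{growth}, there are integers $u,v$ with $(n,\lfloor n\alpha\rfloor)=u(j_k,h_k)+v(j_{k+1},h_{k+1})$. Thus
$$n=uj_k+vj_{k+1},\qquad 0<\fr(n\alpha)=u\sigma_k+v\sigma_{k+1}.$$
If $u\le0$, the second relation gives $v\ge|u|+1$, and the first one gives $n\ge j_{k+1}$, which is false. So $u\ge1$. Now $n<j_{k+1}$ yields $v\le0$, and $n>0$ yields $u\ge|v|+1$. Therefore $\fr(n\alpha)\ge\sigma_k$. It follows that the records of $\alpha$ are exactly $j_1,j_2,\dots$.

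Fix a coordinate $i$, let $T_k$ be the $i$-th projection of $C_k$, and enumerate the rational numbers. We construct nested closed intervals $I_k$ such that $j_kI_k$ is an integer translate of $T_k$. Start with $I_1=T_1$. By~\eqref{growth}, the interval $j_{k+1}I_k$ has length at least $3$, so it contains two disjoint integer translates of $T_{k+1}$. This gives two disjoint candidates for $I_{k+1}$, and we take one that misses the $k$-th rational number. The common point $\beta_i$ of all $I_k$ is irrational, and $\fr(j_k\beta_i)\in T_k$ for every $k$.
\end{proof}

We can now prove the main result.

\begin{Theorem}\label{main}
Let $m\ge2$, $K=\R^m_+$, and let $O$ be a bounded relatively open subset of $K$. There is a problem {\rm(MIP)} with real coefficients, $4m+10$ integer variables, one continuous variable, and a number of constraints depending only on $m$, such that for every $e\in K$,
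$$E^{Be}_e\ne\emptyset,\qquad\text{and}\qquad E^{Be}_e\ne E_e\iff e\in O.$$
In particular, $\F=O$.
\end{Theorem}

\begin{proof}
If $O=\emptyset$, take a problem with one feasible point. Let $O\neq\emptyset$. Multiplying $f$ by a positive number multiplies $\F$ by that number, so we may assume that $O\subset[0,\frac12]^m$. By the Lindel\"of property, there are sequences $e^k\in O$ and $r_k\in(0,\frac14)$ such that
\begin{equation}\label{cover}
O\subset\bigcup_k\{e:\|e-e^k\|<r_k\},\qquad\{e\in K:\|e-e^k\|\le3r_k\}\subset O\quad(k\ge1).
\end{equation}
Apply Lemma~\ref{coding} to the cubes
$$C_k=\prod_{i=1}^m[e^k_i+r_k,\,e^k_i+2r_k]\times[3r_k,4r_k].$$
For every $j\ge1$, put $\gamma_{ji}=\fr(j\beta_i)$ for $i\le m$ and $\delta_j=\fr(j\beta_{m+1})$. Let $Z_j$ be the block with
\begin{gather*}
\Sigma_j=\{\fr(n\alpha):n\ge1\}\cup\{\fr(n\alpha)-\fr(j\alpha):1\le n<j\},\qquad\Delta_j=\{\delta_j\},\\
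c_j=(\gamma_{j1},\dots,\gamma_{j,m-1}),\qquad J_j=[\gamma_{jm}-\delta_j,\gamma_{jm}]\cap\R_+.
\end{gather*}
These data are admissible because $\alpha$ and the $\beta_i$ are irrational. The block $Z_j$ is active if and only if $j$ is a record of $\alpha$.

The set $Y=\bigcup_{j\ge1}(3jd+Z_j)$ is the union of the following $m+2$ sets, in which $j\ge1$ is a variable and integer parts are introduced by~\eqref{floor}.
\begin{itemize}
\item[(i)] The points $3jd+(0,\fr(n\alpha))$ with $n\ge1$. The four variables are $j$, $n$, $\lfloor j\alpha\rfloor$, $\lfloor n\alpha\rfloor$. The third one serves only to force $j=0$ in the homogeneous system.
\item[(ii)] The points $3jd+(0,\fr(n\alpha)-\fr(j\alpha))$ with $1\le n\le j-1$. Four variables are used, as in~(i).
\item[(iii)] For each $i<m$, the points $3jd+(\delta_j\mathbf e_i,-1)$. Each of these $m-1$ sets needs the two variables $j$ and $\lfloor j\beta_{m+1}\rfloor$.
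\item[(iv)] The points $3jd+(c_j,\tau)$ with $\tau\ge0$ and $\gamma_{jm}-\delta_j\le\tau\le\gamma_{jm}$. The $m+2$ integer variables are $j$ and all $\lfloor j\beta_i\rfloor$, and $\tau$ is continuous.
\end{itemize}
In each homogeneous system all integer variables vanish, and in~(iv) this forces $\tau=0$. By Lemma~\ref{union}, $Y$ is the outcome set of a problem with one continuous variable and
$$(m+2)+4+4+2(m-1)+(m+2)=4m+10$$
integer variables. The number of its constraints depends only on $m$.

By Proposition~\ref{blocks}, $E^{Be}_e\ne\emptyset$ for all $e\in K$, and $\F$ is the union of the sets
$$F_k=K\cap\big((c_{j}-Q_{j})\times J_{j}\big),\qquad j=j_k,\quad k\ge1.$$
For $j=j_k$ we have
$$K\cap\prod_{i=1}^m(\gamma_{ji}-\delta_j,\gamma_{ji})\subset F_k\subset K\cap\prod_{i=1}^m[\gamma_{ji}-\delta_j,\gamma_{ji}],$$
while the choice of $C_k$ gives
$$e^k_i-3r_k\le\gamma_{ji}-\delta_j\le e^k_i-r_k,\qquad e^k_i+r_k\le\gamma_{ji}\le e^k_i+2r_k.$$
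Consequently,
$$\{e\in K:\|e-e^k\|<r_k\}\subset F_k\subset\{e\in K:\|e-e^k\|\le3r_k\}.$$
By~\eqref{cover}, $\F=O$.
\end{proof}

For nonempty $O$, Theorems~\ref{classification} and~\ref{upper} show that one cannot do without a second criterion, irrational data, or a continuous variable. The boundedness of $O$ cannot be omitted either.

\begin{Proposition}
For $K=\R^m_+$, the open set $O=\bigcup_{k\ge1}\{e:\|e-4^k\one\|<1\}$ is not the failure set of any problem {\rm(MIP)}.
\end{Proposition}

\begin{proof}
Suppose that $\F=O$. Then~\eqref{rec} holds, and~\eqref{Fint} gives $4^k\one=y^k-z^k$ with $y^k\in Y$ and $z^k\in B$. Choose $\bar y^k\in\overline Y$ with $\bar y^k\le z^k=y^k-4^k\one$. If $\{y^k\}$ had a bounded subsequence, then along it $\|\bar y^k\|\to\infty$, and $\bar y^k/\|\bar y^k\|$ would have a cluster point in $Y^\infty\cap(-K)$. This contradicts~\eqref{rec}. So $\|y^k\|\to\infty$, and infinitely many $y^k$ belong to one unbounded set $S=f(U\cap\Lambda)$, where $U\subset P$ is a cell.

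By Lemma~\ref{structure}(c), the distance to $S$ is less than some $\rho$ on the convex hull of $S$. This hull is unbounded, so for $y^k\in S$ it contains a point at distance $\rho+1$ from $y^k$. Hence there is $\tilde y^k\in S$ with $1\le\|\tilde y^k-y^k\|\le2\rho+1$. For large such $k$, the vector
$$\tilde y^k-z^k=4^k\one+(\tilde y^k-y^k)$$
lies in $(Y-B)\cap\inte K$ but not in $O$. This contradicts~\eqref{Fint}.
\end{proof}

Finally, fractal sets of tolerances occur for explicit algebraic data as well.

\begin{Example}
Let $m=2$, $s_n=\fr(n\sqrt2)$, and let $N\ge1$ be an integer. Consider the active blocks with
$$\Sigma_j=\{s_n:n\ge1\},\quad\Delta_j=\{s_n/N:1\le n\le j\},\quad c_j=s_j,\quad J_j=[0,1].$$
By Lemma~\ref{union} and~\eqref{floor}, with the variable $\lfloor j\sqrt2\rfloor$ included in each of the three systems, they give the outcome set of a problem with coefficients in $\mathbb Q(\sqrt2)$ and one continuous variable. By Proposition~\ref{blocks}, the tolerances in $[0,1]^2$ at which the dichotomy holds form the set $D_N\times[0,1]$, where
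$$D_N=[0,1]\setminus\bigcup_{j\ge1}(s_j-\delta_j,s_j),\qquad\delta_j=\frac1N\min_{1\le n\le j}s_n.$$
The set $D_N$ is compact. It is nowhere dense, because the numbers $s_j$ are dense in $[0,1]$. We claim that its Hausdorff dimension tends to $1$ as $N\to\infty$.

Define integers $n_r,h_r$ by $(\sqrt2+1)^{2r+1}=n_r\sqrt2+h_r$ for $r\ge0$. Then $n_0=1$, $2n_r^2-h_r^2=1$, and $n_{r+1}=3n_r+2h_r<6n_r$. Also $s_{n_r}=1/(n_r\sqrt2+h_r)<1/(2n_r)$. Taking $r$ with $n_r\le j<n_{r+1}$, we get $\delta_j<3/(Nj)$. Hence the increasing union $\bigcup_ND_N$ contains
$$\Big\{t\in[0,1]:\ \inf_{j\ge1}\,j\cdot\operatorname{dist}(j\sqrt2-t,\Z)>0\Big\}.$$
This set has Hausdorff dimension $1$ by a theorem of Bugeaud, Harrap, Kristensen and Velani~\cite{BHKV}, which holds with any real number in place of $\sqrt2$. The claim follows from the countable stability of Hausdorff dimension.
\end{Example}

\end{document}
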